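# Repeated Activations in Cluster-Cycling Federated Learning: The Exact Trade-off between Device Budget and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedCluster splits each learning round into $M$ sequential cycles and activates each of the $n$ devices at most once per round. We determine how much cycling can gain when a round still contains at most $n$ activations, but one device may receive up to $B$ of them. For $L$-smooth nonconvex losses with initial gap $\Delta$, the optimal number of rounds for finding an $\epsilon$-stationary point is
$$\Theta\Big(1+\frac{L\Delta}{\epsilon^2\min\{M,\,n^{\theta_B}\}}\Big),\qquad \theta_B=\frac{2^B-1}{2^{B+1}-1},$$
with universal constants. A second activation raises the attainable speedup from $n^{1/3}$ to $n^{3/7}$. A budget of $\log_2\log_2 n-O(1)$ is necessary and sufficient for the speedup $\sqrt n$ of unrestricted sampling. The lower bound holds for all randomized algorithms, all adaptive clusterings and any number of local steps. It is attained by a variance-reduced method that stratifies the devices by their current load.

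## I. Introduction

In conventional federated learning, the server updates the global model once per round. Chen, Chen, Zhou and Kailkhura [1] observed that the same communication supports $M$ updates if the devices are divided into $M$ clusters that take turns. Their FedCluster framework rests on a resource constraint: a device downloads and uploads at most once per round. Their nonconvex analysis bounds the number of rounds by a quantity that decreases like $1/M$, as long as $M$ stays below a problem-dependent threshold.

This raises two questions. How far can a speedup in $M$ extend under the best algorithm and the best clustering? And how much of the limit is caused by the resource constraint?

If only the total communication is limited, to $n$ activations per round, then variance reduction [2]–[4] saves a factor $\sqrt n$ over gradient descent, which is optimal for incremental gradient queries [5]. These methods sample uniformly, so the busiest device is drawn $\Theta(\log n/\log\log n)$ times in a round [6]. We find the optimal speedup for every limit on the load of a device.

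### A. Our Contributions

We prove that with $B$ activations per device and round, no algorithm has a speedup above $O(\min\{M,n^{\theta_B}\})$. The hard instance runs a tournament among the devices. Each step can be taken only by devices whose earlier contributions are recorded in the current model. Whichever devices the algorithm uses, it must return to one of them $B$ more times.

We also give an algorithm that attains this speedup. It samples devices less often as their load grows, so that the fraction of devices with load $j$ decays doubly exponentially in $j$.

| Budget $B$ | 1 | 2 | 3 | 4 | $\ge\log_2\log_2 n-O(1)$ |
|---|---|---|---|---|---|
| Optimal speedup, and the number of cycles it needs | $n^{1/3}$ | $n^{3/7}$ | $n^{7/15}$ | $n^{15/31}$ | $n^{1/2}$ |

The two bounds match without logarithmic factors, even when $B$ grows with $n$.

### B. Related Work

Convergence under cyclic or once-per-epoch participation is analyzed in [7]–[9]. Convex lower bounds for a fixed block-cyclic order appear in [10]. The work [11] caps the size of a cohort rather than the load of a device. For shuffled variance reduction, [12] obtains $O(nL/\epsilon^2)$ gradient evaluations, which gives no speedup in our terms. The reshuffling lower bounds surveyed in [13] all concern specific algorithms.

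The closest result is the $\Omega(n+\sqrt nL\Delta/\epsilon^2)$ query bound of Peng, Tang and Jia [5]. It corresponds to our endpoint $B=\infty$ with one query per activation. We know of no earlier result giving the dependence on $B$.

Our algorithm combines the SARAH estimator [2] with stratified sampling (see, e.g., [14]). Its load recursion resembles that of balanced allocations [6]. The lower bound borrows several ideas:

- gated chains, radial clipping and random rotations [15];
- the splitting of a chain between machines [16];
- flattening near unrevealed directions [17];
- a common direction that each component reveals only weakly [5];
- the sparsemax potential [18] and the exact recovery condition for $\ell_1$ penalties [19].

The new ingredient is the multi-level tournament that forces repeated activations.

## II. Cluster-Cycling under an Activation Budget

There are $n\ge2$ devices, and device $i$ holds a loss $f_i:\mathbb R^d\to\mathbb R$. A round consists of $M$ cycles. In each cycle, the server *activates* a cluster of devices and sends each of them a message. Every active device evaluates its own loss and gradient at up to $E$ adaptively chosen points and uploads a message. Devices do not otherwise communicate. After $T$ rounds, the server outputs a model $\widehat w$.

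**Assumption 1 (Activation budget).** Each round contains at most $n$ activations in total, and at most $B$ activations of any one device.

**Comparison:** The case $B=1$ is the resource constraint of [1]. A larger $B$ redistributes the activations without increasing their number.

**Generality:** The model leaves the remaining choices to the algorithm.

- *Algorithm:* Messages, queries and the output are arbitrary measurable functions of the available information and a shared random seed. Memory and message sizes are unlimited.
- *Clustering:* Clusters may overlap, differ in size and depend on the whole history.
- *Local work:* $E$ may be arbitrarily large, but it does not depend on $d$.

## III. Complexity Analysis of Cluster-Cycling

### A. Problem Formulation and Algorithm

We seek $\widehat w$ with $\mathbb E\|\nabla f(\widehat w)\|^2\le\epsilon^2$ for the problem
$$\min_{w\in\mathbb R^d} f(w)=\frac1n\sum_{i=1}^n f_i(w).\tag{P}$$

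**Assumption 2.** Every $f_i$ is bounded below and $L$-smooth, i.e., its gradient is $L$-Lipschitz. Moreover, $f(0)-\inf f\le\Delta$.

Our algorithm uses the parameters
$$s=\min\{M,\lfloor n^{\theta_B}\rfloor\},\quad q=\frac{s^2}{n},\quad \mu_j=\max\Big\{\frac1s,\ 2^{-j}q^{2^j-1}\Big\},\quad b_j=\Big\lfloor\frac{n\mu_{j+1}}s\Big\rfloor.$$
Let $B'$ be the least $j\ge0$ with $\mu_j=1/s$. The *load* of a device is the number of its activations so far in the current round.

> **Algorithm 1: Load-stratified cycling**
>
> Set $w_0=0$ and $\eta=1/(5L)$. Repeat the following pair of rounds $T/2$ times.
>
> **First round.** Activate every device once and compute $v_0=\nabla f(w_0)$.
>
> **Second round.** For cycles $t=1,\dots,s-1$:
> 1. Set $w_t=w_{t-1}-\eta v_{t-1}$. Let $\mathcal D_j$ be the set of devices with load $j$.
> 2. For each $j<B'$ with $\mathcal D_j\ne\emptyset$, make $b_j$ independent uniform draws from $\mathcal D_j$. Activate each drawn device once, sending it $(w_t,w_{t-1})$.
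> 3. Counting draws with multiplicity, set
> $$v_t=v_{t-1}+\sum_{j<B'}\frac{|\mathcal D_j|}{nb_j}\sum_{i\text{ drawn from }\mathcal D_j}\big(\nabla f_i(w_t)-\nabla f_i(w_{t-1})\big).$$
>
> Start the next pair from $w_s=w_{s-1}-\eta v_{s-1}$.
>
> **Output:** a uniformly random one of the points $w_0,\dots,w_{s-1}$ of all pairs.

### B. Complexity Results

The proofs are in the appendices.

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Let $n\ge2$, $M,B,E\ge1$ and $\epsilon^2\le cL\Delta$. Suppose that a $T$-round algorithm obeys Assumption 1 and achieves $\mathbb E\|\nabla f(\widehat w)\|^2\le\epsilon^2$ on all problems satisfying Assumption 2, in all dimensions. Then*
$$T\ \ge\ c\Big(1+\frac{L\Delta}{\epsilon^2\min\{M,n^{\theta_B}\}}\Big).$$

**Theorem 2.** *Algorithm 1 obeys Assumption 1 with $E=2$. Under Assumption 2 and for even $T$, its output satisfies*
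$$\mathbb E\|\nabla f(\widehat w)\|^2\le\frac{20L\Delta}{T\min\{M,\lfloor n^{\theta_B}\rfloor\}}.$$

Thus the optimal speedup is linear in $M$ up to $M\asymp n^{\theta_B}$ and constant afterwards. Additional local steps do not change its order, whereas a few repeated activations do. For example, with $B=2$ the speedup $n^{3/7}$ is reached while only $O(n^{4/7})$ devices are activated twice in a round. Since
$$n^{\theta_B}=\sqrt n\cdot2^{-\log_2 n/(2^{B+2}-2)},$$
a speedup of order $\sqrt n$ is possible exactly when $B\ge\log_2\log_2n-O(1)$.

In the analysis of [1] the partition into clusters is fixed, and only the order changes. If the partition is imposed on the algorithm, the worst-case speedup is never linear.

**Corollary 1.** *Suppose that the devices are divided into $M\ge2$ prescribed clusters of equal size. Each cycle uses one of these clusters, and each cluster is used at most $B$ times per round. For $\epsilon^2\le cL\Delta$, the optimal number of rounds is $\Theta\big(1+L\Delta/(\epsilon^2M^{\theta_B})\big)$.*

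## IV. Outline of the Hard Instance

This section is informal. Normalize $L$ and $\epsilon$ to constants, and arrange the devices in nested groups of sizes $1=m_0\le m_1\le\dots\le m_{B+1}=n$.

At level $j$, each group of size $m_j$ selects a winner among the winners of its subgroups. A candidate competes by revealing a private vector, its *token*. The tokens of a group share a common component, so any candidate can move the group forward, but doing so exposes its identity. A tensor product records all the winners in one block of the model. This block decides which devices can reveal tokens at level $j+1$. The passage from a token to this record lies only in the losses of devices outside the group. Local steps therefore cannot carry a device through two levels in one activation.

At level $j$, a fraction $1/m_{j-1}$ of the devices push in $n/m_j$ orthogonal directions. Keeping the averaged gradient large costs a decrease of about $s_j=m_{j-1}\sqrt{n/m_j}$ in the objective. Equalizing $s_1,\dots,s_{B+1}$ gives $s_j=n^{\theta_B}$. A tournament needs $B+1$ activations of one device, so it cannot be completed within a round. We chain about $\Delta/n^{\theta_B}$ tournaments.

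## V. Conclusion

We determined the round complexity of cluster-cycling for every number of devices, number of cycles and per-device budget. Each extra activation roughly halves the distance between the speedup exponent and $1/2$. The results concern exact local gradients, equal device weights, high dimension and unrestricted data heterogeneity. The joint dependence on the budget, gradient noise and a heterogeneity bound remains open.

## Appendix A. Supporting Lemmas

Throughout, $C$ denotes universal constants, independent of all dimensions. We write $z_\pm=\max\{\pm z,0\}$ coordinatewise. Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\beta(t)=\int_0^t(1-\psi(u/2))\,du$. For $r,R\ge1$, define
$$\sigma_r(z)=r\beta\Big(\frac{\|z\|}r\Big)\frac z{\|z\|},\qquad U_R(z)=\frac12\|z_-\|^2+\int_0^{\|z_+\|}\big[(t-2R)_+-\psi(2t)\big]dt.$$
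The map $\sigma_r$ is the identity for $\|z\|\le2r$. It satisfies $\|\sigma_r(z)\|\le\min\{\|z\|,4r\}$ and $\|D^2\sigma_r\|\le C/r$. Since $\beta$ is concave and nondecreasing,
$$D\sigma_r(z)=aI-b\,zz^\top/\|z\|^2\quad\text{for some }0\le b\le a\le1.\tag{1}$$

**Lemma 1.**

(a) *$U_R$ is $C$-smooth, $U_R\ge-3R$, and $\nabla U_R(z)-z$ is bounded. The support of $\nabla U_R(z)$ lies in that of $z$.*

(b) *For $v\ge0$, the vector $\zeta=D\sigma_r(z)v-\nabla U_R(z)$ satisfies $\|\zeta\|\ge\|z_-\|$.*

(c) *If also $\|v\|\ge1$ and $\|z_+\|\le2R$, then $\langle e,\zeta\rangle\ge1$ for some unit vector $e$. When $\|z_+\|\ge1$, one can take $e=z_+/\|z_+\|$.*

*Proof.* With $t=\|z_+\|$, we have
$$-\nabla U_R(z)=z_-+[\psi(2t)-(t-2R)_+]\,z_+/t.$$
The bracket is $C$-Lipschitz in $t$ and vanishes near $0$, which gives the smoothness. The rest of (a) is immediate.

By (1) and $-\langle z_-,v\rangle\le\langle z,v\rangle\le\langle z_+,v\rangle$, both $\langle z_\pm,D\sigma_r(z)v\rangle$ are nonnegative. Hence $\langle z_-,\zeta\rangle\ge\|z_-\|^2$, which gives (b).

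For (c), take $e=z_+/t$ if $t\ge1$, and $e=z_-/\|z_-\|$ if $t<1\le\|z_-\|$. In the remaining case $\|z\|<2$, so $\zeta\ge v$ and $e=v/\|v\|$ works. ∎

Next we define the selection within a group of $m$ devices. Let $\mathcal X_m$ be a Euclidean space with a basis $u_1,\dots,u_m$ such that $\|u_i\|^2=2$ and $\langle u_i,u_l\rangle=1$ for $i\ne l$. Put $u(a)=\sum_ia_iu_i$ and $\bar u=\sum_iu_i/(m+1)$. Then $\langle\bar u,u_i\rangle=1$ and $\|\bar u\|\le1$. For $X\in\mathcal X_m$, $Z\in\mathbb R^m$ and $r=\sqrt m$, define
$$\Psi(X,Z)=\max_{a\ge0,\ \sum a_i=1}\Big\{\langle u(a),X\rangle+\langle a,Z\rangle-\frac m2\|a\|^2\Big\},$$
$$Q_m(X,Z)=\psi\Big(\frac{\Psi(X,0)}{10m}\Big)\cdot r\big[\Psi(X,\sigma_r(Z))-\Psi(X,0)+4r\big].$$

**Lemma 2.**

(a) *$Q_m$ is $C$-smooth with bounded gradient, and $0\le Q_m\le8m$.*

(b) *$\|\nabla_XQ_m\|\le C$ and $\langle\bar u,\nabla_XQ_m\rangle\ge0$.*

(c) *$\nabla_ZQ_m=D\sigma_r(Z)v$ for some $v\ge0$, with $\|v\|\ge1$ whenever $\langle\bar u,X\rangle\ge21m$.*

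(d) *For every $Y\subseteq[m]$, the map $\nabla Q_m$ sends $\operatorname{span}\{u_i:i\in Y\}\times\mathbb R^Y$ into itself.*

*Proof.* The maximizer $a$ is unique, and $\nabla\Psi=(u(a),a)$. On the simplex, $\|u(a-a')\|=\|a-a'\|$. Strong concavity then gives $m\|a-a'\|\le\|X-X'\|+\|Z-Z'\|$, so $\Psi$ is $C/m$-smooth.

The first factor of $Q_m$ lies in $[0,1]$, has gradient norm at most $C/m$, and is $C/m^2$-smooth. The second lies in $[0,8m]$, has gradient norm at most $Cr$, and is $C$-smooth. Its $X$-gradient has norm at most $r\cdot4r/m=4$. The product rule gives (a) and the first part of (b). The second part follows from $\Psi(X+t\bar u,Z)=\Psi(X,Z)+t$.

In (c), $v$ is the first factor times $ra$, and $\|ra\|\ge1$. If $\langle\bar u,X\rangle\ge21m$, then the uniform $a$ shows that $\Psi(X,0)\ge20m$, so the first factor equals $1$.

For (d), let $X=u(c)$ with $c$ and $Z$ supported on $Y$. If $\Psi(X,0)\le10m$, then $\nabla Q_m=0$. Otherwise it suffices to show that the maximizer at $(X,Z')$ is supported on $Y$ for both $Z'\in\{0,\sigma_r(Z)\}$. It has the form $ma_i=(c_i+Z'_i+\nu)_+$ for some $\nu\in\mathbb R$. If $a_i>0$ for some $i\notin Y$, then $\nu>0$. Since $\|Z'\|_1\le4m$, summing over the coordinates gives $m\ge\|c_+\|_1-4m$. Thus
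$$\Psi(X,0)\le\max_i\langle u_i,X\rangle\le2\|c_+\|_1\le10m,$$
a contradiction. ∎

To record the winners, partition the coordinates of $z$ into groups $g$ and fix $\kappa\ge1$. Define the unit vectors
$$\phi(z_g)=\big(\cos\vartheta,\ \sin\vartheta\cdot z_g/\|z_g\|\big),\qquad\vartheta=\tfrac\pi2\psi(\|z_g\|/\kappa).$$
The coordinates of $\bigotimes_g\phi(z_g)$ are indexed by the sets $A$ that have at most one element in each group. The cosine coordinate stands for "no element". Given a family $\mathcal A$ of such sets, let $\Phi(z)\in\mathbb R^{\mathcal A}$ be the restriction of the tensor product to $\mathcal A$.

**Lemma 3.** *We have $\|\Phi\|\le1$, $\|D\Phi\|\le C/\kappa$ and $\|D^2\Phi\|\le C/\kappa^2$. If $z$ is supported on $Y$ and $\omega$ is supported on $\{A:A\subseteq Y\}$, then so are the respective gradients of $\langle\Phi(z),\sigma_1(\omega)\rangle$.*

*Proof.* By scaling, $\|D\phi\|\le C/\kappa$ and $\|D^2\phi\|\le C/\kappa^2$. Also $D\phi[h_g]\perp\phi$. The first derivative of the tensor product in a direction $h$ is therefore a sum of orthogonal terms of norms at most $C\|h_g\|/\kappa$.

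In the second derivative, the terms containing $D^2\phi$ have total norm at most $C\|h\|^2/\kappa^2$. The other terms are indexed by unordered pairs $\{g,g'\}$. They are mutually orthogonal and have norms at most $C\|h_g\|\|h_{g'}\|/\kappa^2$. This proves the bounds.

The vector $\Phi(z)$ is supported on subsets of $Y$, so (1) gives the claim for the $\omega$-gradient. For $i\notin Y$, the function is even in $z_i$, so its $z_i$-derivative vanishes at $z_i=0$. ∎

Finally, device $i$ reads the record $\omega\in\mathbb R^{\mathcal A}$ through
$$p_i(\omega)=\psi(\|\omega_+\|/R)\,\hat p_i(\omega),\qquad\hat p_i(\omega)=\sum_{A\ni i}(\omega_A)_+^2\big/\|\omega_+\|^2,\tag{2}$$
with $p_i=0$ when $\omega_+=0$.

**Lemma 4.** *The function $p_i$ is $C/R^2$-smooth and $\|\nabla p_i\|\le C/R$. Its gradient is supported in the support of $\omega_+$. Both $p_i$ and $\nabla p_i$ vanish if $\|\omega_+\|\le R$ or $\hat p_i=0$. The derivative of $p_i$ along $\omega_+/\|\omega_+\|$ lies in $[0,C\hat p_i/R]$.*

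*Proof.* Write $p_i(\omega)=\tilde p(\omega_+)$, where $\tilde p$ is (2) without the positive parts. The function $\tilde p$ is smooth and satisfies the derivative bounds by scaling. It is even in each coordinate, so $\nabla p_i(\omega)=\nabla\tilde p(\omega_+)$. The remaining claims follow by differentiation, since $\hat p_i$ is constant along $\omega_+$. ∎

## Appendix B. Proof of Theorem 1

### Step 1: Construction

We construct $K$ losses, called *types*, and assign them to devices in Step 5. Fix integers $J,N\ge1$ and powers of two
$$1=m_0\le m_1\le\dots\le m_J<m_{J+1}=K.$$
The level-$j$ groups are the $k_j=K/m_j$ consecutive blocks of $[K]$ of size $m_j$. Put
$$s_j=m_{j-1}\sqrt{k_j},\qquad S=\sum_{j=1}^{J+1}j^{10}s_j.$$
Let $\kappa_0\ge80$ be a large universal constant, fixed in Lemma 6. For $1\le j\le J$, set
$$\kappa_j=\kappa_0j^2,\quad\alpha_j=\frac{\kappa_j}{\sqrt{k_j}},\quad R_j=\kappa_j^5(s_j+m_j),\quad\delta_j=\sum_{l=1}^j\frac{24}{\kappa_l}\le\frac12.$$
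Also set $\delta_0=0$, $R_{J+1}=m_J$ and $R_{J+2}=R_1$. Let $\mathcal A_j$ consist of the sets $A\subseteq[K]$ that have at most one element in each level-$j$ group and satisfy $|A|\ge(1-\delta_j)k_j$. In particular, $\mathcal A_0=\{[K]\}$.

The model space $\mathcal W$ is an orthogonal sum of $N$ *stages*. Each stage has the blocks
$$x^j\in\mathcal X_{m_j}^{k_j},\quad z^j\in\mathbb R^K,\quad\omega^j\in\mathbb R^{\mathcal A_j}\quad(1\le j\le J),\qquad\omega^{J+1}\in\mathbb R.$$
The token $u_i^j$ is the basis vector of type $i$ in the copy of $\mathcal X_{m_j}$ that belongs to its group. Within a stage, $\omega^0$ denotes the scalar $\omega^{J+1}$ of the preceding stage. In the first stage, $\omega^0$ is the constant $2R_1$.

Let $p_i^j$ be (2) evaluated at $\omega^{j-1}\in\mathbb R^{\mathcal A_{j-1}}$ with $R=R_j$. Let $\Phi_j$ be the map of Lemma 3 for the level-$j$ groups, $\kappa_j$ and $\mathcal A_j$. The loss $F_i$ is the sum over all stages of
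$$
\begin{aligned}
&\sum_{j=1}^J\Big[\frac{\|x^j\|^2}{2m_j}+\sum_g\alpha_j^2\,U_{\sqrt{k_j}}\Big(\frac{z_g^j}{\alpha_j}\Big)-\langle\Phi_j(z^j),\sigma_1(\omega^j)\rangle\Big]+\sum_{j=1}^{J+1}U_{R_{j+1}}(\omega^j)\\
&-\sum_{j=1}^J\frac{k_j}{k_j-1}\sum_{g\not\ni i}\alpha_j^2\,Q_{m_j}\Big(\frac{x_g^j}{\alpha_j},\frac{z_g^j}{\alpha_j}\Big)\\
&-\sum_{j=1}^J\kappa_j^2s_j\,p_i^j\,\sigma_{R_j}(\langle u_i^j,x^j\rangle)\ -\ 2m_J\,p_i^{J+1}\big(\sigma_{m_J}(\omega^{J+1})+4m_J\big),
\end{aligned}\tag{3}
$$
where $g$ ranges over the level-$j$ groups. We call the quantities subtracted in the last line the *token rewards* and the *final reward*. Let $F=\frac1K\sum_iF_i$. In $F$, each term $\alpha_j^2Q_{m_j}$ has coefficient $-1$.

When the level $j$ is fixed, we drop its index and write $m'=m_{j-1}$. A set in $\mathcal A_{j-1}$ has at most $m/m'$ elements in a level-$j$ group. Hence, using $\|u_i\|=\sqrt2$ and the Cauchy–Schwarz inequality,
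$$\sum_{i\in g}\hat p_i\le\frac m{m'},\qquad\frac{\kappa^2s}K=\alpha\kappa\frac{m'}m,\qquad\frac{\kappa^2s}K\sum_i\hat p_i\,|\langle u_i,x\rangle|\le\sqrt2\,\kappa^2\|x\|.\tag{4}$$

**Lemma 5.** *Every $F_i$ is bounded below and $L_0$-smooth, for a universal $L_0\ge1$. Moreover, $F(0)-\inf F\le CNS$. There is a self-adjoint $\Lambda$ with $I/K\preceq\Lambda\preceq I$ such that $\nabla F(w)-\Lambda w$ is bounded.*

*Proof.* A sum over $g$ acts on orthogonal blocks, so it is $C$-smooth by Lemmas 1 and 2. The terms with $\Phi_j$ are $C$-smooth by Lemma 3. By Lemma 4, a token reward has smoothness constant at most $C\kappa^2s/R\le C$, and the final reward is $C$-smooth. Each block occurs in at most three terms, counting a sum over $g$ as one. This proves the smoothness.

Apart from the quadratic terms and the $U$ terms, all terms are bounded and have bounded gradients. With Lemma 1(a), this gives boundedness from below and the claim about $\Lambda$.

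We have $F(0)=0$. By (4), the quadratic term minus the averaged token reward is at least $-\kappa^4m$. The $Q$ terms, the $U$ terms in $z$ and the $\Phi$ term of a level contribute at least $-8\kappa^2m-3\kappa^2\sqrt k-4$. Also $U_{R_{j+1}}\ge-3R_{j+1}$, and the averaged final reward is at most $16m_J$. So a stage contributes at least $-C\sum_{j\le J+1}R_j$. This is at least $-CS$ because $m_j\le s_{j+1}$. ∎

### Step 2: The gradient is large until the last stage is complete

Call $\omega^j$ *full* if $\|\omega^j_+\|\ge2R_{j+1}$. Let $w_{\rm last}$ be the scalar $\omega^{J+1}$ of stage $N$.

**Lemma 6.** *If $\kappa_0$ is large enough and $\|\nabla F(w)\|\le1/4$, then every block $\omega^j$ is full. In particular, $w_{\rm last}\ge2$.*

*Proof.* The constants $C$ in this proof do not depend on $\kappa_0$.

*Bounds valid at every level $j\le J$ of every stage.* Put $X_g=x_g/\alpha$ and $Z_g=z_g/\alpha$. By (4),
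$$-\nabla_{x_g}F=\alpha\Big[\kappa y_g+\nabla_XQ_m(X_g,Z_g)-\frac{X_g}m\Big],\qquad y_g=\frac{m'}m\sum_{i\in g}p_i\,\sigma_R'(\langle u_i,x\rangle)\,u_i,\tag{5}$$
and $\|y_g\|\le\sqrt2$. Therefore $\|x\|/m\le\frac14+\kappa(\sqrt2\kappa+C)\le2\kappa^2$. It follows that $|\langle u_i,x\rangle|\le2R$, so $\sigma_R'=1$ in (5).

By Lemma 4 and (4), the derivative of the averaged token reward along $\omega^{j-1}_+/\|\omega_+^{j-1}\|$ has absolute value at most $C\kappa^2\|x\|/R\le C/\kappa_0$. The corresponding derivative of the final reward is nonnegative. Thus, if $\Gamma$ is the $\omega$-gradient of the averaged reward that reads a block $\omega$, then
$$\langle\Gamma,\omega_+\rangle\ge-\frac C{\kappa_0}\|\omega_+\|,\qquad\text{and}\qquad\Gamma=0\ \text{ if }\|\omega_+\|<1.\tag{6}$$
For $w_{\rm last}$, which no reward reads, we set $\Gamma=0$.

Next put $\zeta_g=\nabla_ZQ_m(X_g,Z_g)-\nabla U_{\sqrt k}(Z_g)$. The vector $(\alpha\zeta_g)_g$ differs from $-\nabla_zF$ by $D\Phi(z)^\top\sigma_1(\omega^j)$, whose norm is at most $C/\kappa\le1/4$. With Lemmas 1(b) and 2(c), this gives
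$$\|z_-\|^2\le\alpha^2\sum_g\|\zeta_g\|^2\le\tfrac14.\tag{7}$$

*Induction along the chain.* The first $\omega^0$ is full. Suppose that $\omega^{j-1}$ is full, where $j\le J$. Then $p_i=\hat p_i$ and $\sum_ip_i\ge(1-\delta_{j-1})k_{j-1}$. So the numbers $\gamma_g=\langle\bar u,y_g\rangle\in[0,1]$ have average at least $1-\delta_{j-1}$. Call a group *good* if
$$\gamma_g\ge22/\kappa,\qquad\|\nabla_{x_g}F\|\le\alpha,\qquad\|\zeta_g\|<1.$$
The first condition fails for at most a fraction $\delta_{j-1}+22/\kappa$ of the groups. Since $\alpha^2k=\kappa^2$, the hypothesis and (7) show that each of the other two fails for at most a fraction $1/\kappa^2$. Hence at least $(1-\delta_j)k$ groups are good.

In a good group, take the inner product of (5) with $\bar u$. Lemma 2(b) gives $\langle\bar u,X_g\rangle\ge21m$. Since $\|\zeta_g\|<1$, Lemmas 2(c) and 1(c) force $\|(Z_g)_+\|>2\sqrt k$, that is, $\|(z_g)_+\|>2\kappa$.

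Every set in the support of $\bigotimes_g\phi((z_g)_+)$ therefore meets all good groups and belongs to $\mathcal A_j$. So $v=\Phi(z_+)$ is a nonnegative unit vector. By (7) and Lemma 3, $\|\Phi(z)-v\|\le C/\kappa_0$. Now
$$-\nabla_{\omega^j}F=D\sigma_1(\omega^j)\Phi(z)-\nabla U_{R_{j+1}}(\omega^j)+\Gamma.$$
If $\omega^j$ were not full, Lemma 1(c) and (6) would give $\|\nabla F\|\ge1-C/\kappa_0>1/4$. Hence $\omega^j$ is full.

Finally, suppose that $\omega^J$ is full. Then $v=\frac{2m_J}K\sum_ip_i^{J+1}\ge2(1-\delta_J)\ge1$, and
$$-\partial_{\omega^{J+1}}F=\sigma_{m_J}'(\omega^{J+1})\,v-U_{R_1}'(\omega^{J+1})+\Gamma.$$
The same argument shows that $\omega^{J+1}$ is full, which starts the next stage. ∎

### Step 3: What one activation reveals

The tokens and the coordinate vectors of the $z$ and $\omega$ blocks form a basis of $\mathcal W$. A *state* is a pair $(h,\ell)$ with $1\le h\le N+1$ and $\ell\in\{0,\dots,J\}^K$. Let $W(h,\ell)$ be the span of:

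- all basis vectors of the stages before $h$;
- in stage $h$, the tokens $u_i^j$ and the coordinates $z_i^j$ with $j\le\ell_i$;
- in stage $h$, the coordinates $\omega_A^j$ with $j\le\min_{i\in A}\ell_i$.

Type $i$ is *ready* if $h\le N$ and $i$ belongs to some $A\in\mathcal A_J$ on which $\ell\equiv J$. If $i$ is not ready, put
$$V_i(h,\ell)=W(h,\ell)+\operatorname{span}\{u_i^{\ell_i+1}\text{ of stage }h\},$$
omitting the token if it does not exist. If $i$ is ready, put $V_i(h,\ell)=V_i(h+1,0)$.

**Lemma 7.** *The map $\nabla F_i$ sends $V_i(h,\ell)$ into itself.*

*Proof.* No type is ready in $(h+1,0)$, so we may assume that $i$ is not ready. We check each term of (3) at a point of $V_i(h,\ell)$. Terms of earlier stages involve only blocks that lie in this subspace. The quadratic terms, the $U$ terms and the $\Phi$ terms are covered by Lemmas 1(a) and 3. The $Q$ terms of $F_i$ involve only groups that do not contain $i$. They do not see the extra token, so Lemma 2(d) applies.

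By Lemma 4, a reward containing $p_i^j$ has zero gradient unless $\omega_A^{j-1}>0$ for some $A\ni i$. This is impossible after stage $h$. It is also impossible for the final reward of stage $h$, because $i$ is not ready. For a token reward of stage $h$, it implies $j\le\ell_i+1$. The gradient is then a multiple of $u_i^j$ plus a vector supported in the support of $\omega^{j-1}$, and both lie in $V_i(h,\ell)$. ∎

We track a run from the state $(1,0)$. Let $\mathcal I$ be the set of types of the devices that are active in a cycle.

- If $\mathcal I$ contains a ready type, the cycle *finishes* stage $h$, and the new state is $(h+1,\mathbf 1_{\mathcal I})$.
- Otherwise, $\ell_i$ becomes $\min\{J,\ell_i+1\}$ for each $i\in\mathcal I$.

In both cases, the new $W$ contains the old $W$ and the old $V_i$ for all $i\in\mathcal I$.

### Step 4: Arbitrary randomized algorithms

We may assume that the algorithm is defined, and respects its budgets, for every sequence of replies. Devices without a type hold the zero loss.

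**Lemma 8.** *Fix an assignment of types to devices and a $T$-round algorithm. Suppose that no admissible sequence of clusters finishes stage $N$. Then in some dimension $d$ there are losses $G_1,\dots,G_K$ that are bounded below and $L_1$-smooth, with $L_1$ universal, such that the following holds. Their average $G$ has $G(0)-\inf G\le CNS$, and when the devices of type $i$ hold $G_i$, the output satisfies $\mathbb E\|\nabla G(\widehat w)\|^2\ge1/128$.*

*Proof.* *Flattening.* Let $|v|_1$ be the $\ell_1$ norm of the coefficients of $v$ in our basis. Let $V$ be spanned by basis vectors, and let $P$ be the orthogonal projection onto $V$. A coordinate vector outside $V$ projects to zero. A token outside $V$ projects to $\sum_{i\in Y}u_i/(1+|Y|)$, where $Y$ indexes the tokens of its group that lie in $V$. So every basis vector $b\notin V$ has $|Pb|_1\le1-1/K$ and $\|b\|\le2$. Consequently,
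$$|v|_1-|Pv|_1\ge\|v-Pv\|/(2K).\tag{8}$$

The function $H_i(w)=L_0\|w\|^2-F_i(w)$ is strongly convex and $3L_0$-smooth. With $H_i^*$ its convex conjugate, define
$$H_i^\tau(w)=\max_v\big\{\langle v,w\rangle-H_i^*(v)-\tau|v|_1\big\}.$$
Then $H_i^\tau\le H_i$. As the conjugate of a $\frac1{3L_0}$-strongly convex function, $H_i^\tau$ is $3L_0$-smooth. The optimality condition gives $\nabla H_i^\tau(w)=\nabla H_i(w-\tau\xi)$ for a subgradient $\xi$ of $|\cdot|_1$, and these subgradients form a bounded set. Fix $\tau\in(0,1)$ so small that, for all $i$,
$$\sup_w\|\nabla H_i^\tau(w)-\nabla H_i(w)\|\le1/8,\qquad H_i^\tau(0)\ge H_i(0)-1.$$

Now take $V=V_i(h,\ell)$. Lemma 7 gives $\nabla H_i(Pw)\in V$. By convexity $H_i(w)\ge H_i(Pw)$, and therefore $H_i^*(Pv)\le H_i^*(v)$. If $\|w-Pw\|<\tau/(2K)$, then (8) shows that replacing $v$ by $Pv$ does not decrease the maximand. The same holds at $Pw$. Hence
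$$H_i^\tau(w)=H_i^\tau(Pw)\qquad\text{whenever }\|w-Pw\|<\tau/(2K).\tag{9}$$

*Embedding.* For a linear isometry $O:\mathcal W\to\mathbb R^d$, define
$$w(y)=O^\top\sigma_\rho(y),\qquad G_i(y)=L_0\|y\|^2-H_i^\tau(w(y)),$$
where $\rho$ is large and independent of $d$ and $O$. For large $\rho$, we have $\|\nabla H_i^\tau(w(y))\|\le13L_0\rho$. Since $\|D^2\sigma_\rho\|\le C/\rho$, each $G_i$ is $L_1$-smooth for a universal $L_1$. Moreover, $G_i(y)\ge F_i(w(y))$ and $G_i(0)\le F_i(0)+1$. Lemma 5 then gives boundedness from below and the bound on the gap.

If $\|y\|\le\rho$, then $O^\top\nabla G(y)$ is within $1/8$ of $\nabla F(w(y))$. If $\|y\|>\rho$, the last claim of Lemma 5 gives
$$\|\nabla G(y)\|\ge2L_0\|y\|-(2L_0-1/K)\|w(y)\|-C'\ge\rho/K-C',$$
where $C'$ does not depend on $\rho$. Taking $\rho$ large and applying Lemma 6, we obtain
$$w(y)_{\rm last}<2\quad\Longrightarrow\quad\|\nabla G(y)\|\ge1/8.\tag{10}$$

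*Random rotation.* Choose $O$ uniformly at random. We define an *ideal run*. In a cycle that starts in state $(h,\ell)$, a query by a device of type $i$ gets the label $V=V_i(h,\ell)$. It is answered using the function
$$y\mapsto L_0\|y\|^2-H_i^\tau(P_Vw(y)),$$
which depends on $O$ only through $O|_V$. The output is labelled with $W$ of the final state.

Fix a subspace $V$ spanned by basis vectors. Fix also a query position (cycle, device and local step), or the output. By Step 3, every reply that can influence this query has a label contained in the label of the query. Thus the event that its label is $V$, and the query $y$ on this event, are determined by the seed and $O|_V$. Given these, $O$ maps each unit vector of $V^\perp$ to a uniform unit vector of $(OV)^\perp$. With $d_0=\dim\mathcal W$, it follows that
$$\mathbb E\big[\mathbf 1\{\text{label}=V\}\,\|w(y)-P_Vw(y)\|^2\big]\le\frac{16\rho^2d_0}{d-d_0}.$$

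There are $2^{d_0}$ such subspaces and at most $TMnE+1$ positions. Take $d$ large. By Markov's inequality and a union bound, with probability at least $1/2$ every query and the output have $w(y)$ at distance less than $\tau/(2K)$ from their labels.

On this event, (9) and induction show that the real run coincides with the ideal run. Since stage $N$ is unfinished, the label of the output is orthogonal to the last coordinate, so (10) applies. Thus $\mathbb E\|\nabla G(\widehat w)\|^2\ge1/128$ on average over $O$, and hence for some fixed $O$. ∎

### Step 5: Counting rounds

In each case below, all types have the same number of devices, and at least half of the devices have a type. Give a device of type $i$ the loss
$$w\mapsto\frac{La^2}{L_1}G_i(w/a),\qquad a=\frac{32L_1\epsilon}L.$$
Assumption 2 holds if $N=\lfloor c_1L\Delta/(S\epsilon^2)\rfloor$ for a small universal $c_1$. Suppose that $N\ge1$ and that stage $N$ cannot be finished in $T$ rounds. Then Lemma 8, applied to the rescaled algorithm, gives
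$$\mathbb E\|\nabla f(\widehat w)\|^2\ge\frac14\cdot\frac{(32\epsilon)^2}{128}>\epsilon^2.$$
A successful algorithm must therefore have enough rounds to finish $N$ stages. We use three choices of the parameters.

**(i) The number of cycles.** Take $K=2$, $J=1$, $m_1=1$, with $\lfloor n/2\rfloor$ devices of each type. Then $S\le C$. A cycle finishes at most one stage, so $TM\ge N$. For small $c$ we have $N\ge1$. Hence $T\ge1$ and $T=\Omega(L\Delta/(M\epsilon^2))$.

In the other two cases, $K$ is the largest power of two not exceeding $n$, and each type has one device. It suffices to show that $T=\Omega(N)$. Together with $T\ge1$, this gives $T=\Omega(L\Delta/(S\epsilon^2))$.

**(ii) The total budget.** Take $J=1$ and $m_1=1$, so that $S\le C\sqrt n$. A type can be ready only if at least $K/2$ types have $\ell_i=1$. Each activation increments at most one counter of one stage. Thus $Tn\ge NK/2$, and $T=\Omega(L\Delta/(\sqrt n\,\epsilon^2))$.

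**(iii) The budget of a device.** Put $\chi=\log_2K/(2^{B+1}-1)$, so that $K^{\theta_B}=\sqrt K\,2^{-\chi/2}$. If $\chi<1$, then $n^{\theta_B}\ge\sqrt n/2$, and (ii) already gives the required bound. Otherwise take $J=B$ and
$$\log_2m_j=\lfloor(2^j-1)\chi\rfloor-j\qquad(0\le j\le B).$$
These integers start at $0$, are nondecreasing, and are smaller than $\log_2K$. For $1\le j\le B+1$,
$$\log_2m_{j-1}-\tfrac12\log_2m_j\le(2^{j-1}-1)\chi-(j-1)-\tfrac12\big[(2^j-1)\chi-1-j\big]=\frac{3-j-\chi}2.$$
Hence $s_j\le2^{(3-j)/2}K^{\theta_B}$, and $S\le Cn^{\theta_B}$ uniformly in $B$.

Let $t_h$ be the cycle that finishes stage $h$, and let $t_0$ be the first cycle. The ready device in cycle $t_h$ has $\ell_i=B$. It was therefore active in $B$ distinct cycles of $[t_{h-1},t_h)$, and it is active again in $t_h$. By Assumption 1, the cycles $t_{h-1}$ and $t_h$ lie in different rounds. Thus $T\ge N$, and $T=\Omega(L\Delta/(n^{\theta_B}\epsilon^2))$.

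Combining (i) and (iii) proves Theorem 1. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

**Budgets.** The inequality $s\le n^{\theta_B}$ is equivalent to $q^{2^B-1}\le1/s$. Hence $B'\le B$. Devices with load $B'$ are never drawn, so no load exceeds $B$. At most $sb_j\le n\mu_{j+1}$ devices ever reach load $j+1$ in the second round. Since $\mu_0=1$, we always have $|\mathcal D_j|\le n\mu_j$.

If $B'=0$, the second round is empty. Otherwise, $q\le1$ gives $\mu_j\le2^{-j}$ for $j<B'$, and $\mu_{B'}\le\mu_{B'-1}$. So the second round has at most $n\sum_{j=1}^{B'}\mu_j\le n$ activations. It uses fewer than $M$ cycles.

**Estimation error.** Since $n\mu_{j+1}/s\ge n/s^2\ge1$, we have $b_j\ge n\mu_{j+1}/(2s)$. For $j<B'$, this gives
$$\frac{\mu_j^2}{b_j}\le\frac{2q}s\cdot\frac{4^{-j}q^{2^{j+1}-2}}{2^{-j-1}q^{2^{j+1}-1}}=\frac{2^{2-j}}s.\tag{11}$$
Let $e_t=v_t-\nabla f(w_t)$, so that $e_0=0$. Then
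$$e_t-e_{t-1}=\xi_t-\frac1n\sum_{i\in\mathcal D_{B'}}\big(\nabla f_i(w_t)-\nabla f_i(w_{t-1})\big),$$
where $\xi_t$ has conditional mean zero. Each gradient difference has norm at most $L\eta\|v_{t-1}\|$. By independence of the draws and (11),
$$\mathbb E\|\xi_t\|^2\le\frac{8L^2\eta^2}s\,\mathbb E\|v_{t-1}\|^2.$$
The term with $\mathcal D_{B'}$ has norm at most $L\eta\|v_{t-1}\|/s$. Orthogonality of martingale differences and the Cauchy–Schwarz inequality now give, for $t<s$,
$$\mathbb E\|e_t\|^2\le\Big(\frac{16}s+\frac{2t}{s^2}\Big)L^2\eta^2\sum_{r<t}\mathbb E\|v_r\|^2.$$
Summing over $t$, we obtain $\sum_{t<s}\mathbb E\|e_t\|^2\le\frac{18}{25}\sum_{t<s}\mathbb E\|v_t\|^2$.

**Descent.** Smoothness gives
$$f(w_{t+1})\le f(w_t)-\frac\eta2\|\nabla f(w_t)\|^2+\frac\eta2\|e_t\|^2-\frac\eta2(1-L\eta)\|v_t\|^2.$$
Since $1-L\eta=\frac45>\frac{18}{25}$, each pair of rounds satisfies
$$\sum_{t<s}\mathbb E\|\nabla f(w_t)\|^2\le10L\,\mathbb E[f(w_0)-f(w_s)].$$
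Summing over the $T/2$ pairs and dividing by $Ts/2$ proves Theorem 2. ∎

**Proof of Corollary 1.** For the upper bound, regard each cluster as one device that holds the average loss of the cluster. Algorithm 1 with $n=M$ uses at most $M$ such activations per round, so each can be given its own cycle.

For the lower bound, give all devices of a cluster the same type. A round then activates types at most $M$ times in total. When each type occupies one cluster, each type is activated at most $B$ times. Cases (ii) and (iii) of Step 5 therefore apply with $M$ in place of $n$, and case (i) gives $T\ge1$. ∎
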